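# One Example Forces the Graph of a Reduced, Strongly Connected, Total Functional Mealy Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamza and Kunčak proposed to synthesize a string function by returning the smallest total functional non-deterministic Mealy machine (f-NDMM) consistent with given examples. Two of their hardness proofs use a single example that forces every small enough solution to contain a particular loop. We ask which machines can be forced in this way, and how long the example has to be.

We answer the question for strongly connected total f-NDMMs. Such a machine has an example that determines its transition graph, among all f-NDMMs with no more states, if and only if it is reduced: no two states have the same outgoing path labels. With $n$ states and alphabets $\Sigma$ and $\Gamma$, length $O(|\Sigma|^2|\Gamma|^2n^5\log n)$ then suffices, and the example can be found in randomized polynomial time. This extends polynomial checking sequences from deterministic Mealy machines to machines whose output depends on later input.

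We also force complete components of a machine against competitors with $\Delta$ extra states, at the cost of an unavoidable factor $|\Sigma|^\Delta$. Finally, we show that a partial target may need an exponentially long example to rule out all competitors of a given size.

## 1 Introduction

In programming by examples, a user has a function in mind and shows some of its values to a synthesizer. Hamza and Kunčak [5] studied this process for f-NDMMs. These are deterministic automata over pairs of an input letter and an output letter, which accept at most one output for each input. They can guess an output letter and check the guess against later input. The synthesizer of [5] returns a smallest total f-NDMM consistent with the examples.

That paper gives mixed evidence on what one example can achieve. Its Lemma 1 shows that the example $a^{2n}\mapsto(0^{n-1}1)^2$ determines all the $a$-transitions of a total machine with $n$ states. In its experiments, on the other hand, one random example of length at most 15 recovered at most one machine in a hundred. We ask whether the loop of that lemma is exceptional. *Which f-NDMMs have their transition graph forced by one example, and can this example be short?*

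**The difficulty.** When both the target and its competitors are deterministic Mealy machines, such examples are called checking sequences. Reduced, strongly connected machines have checking sequences of polynomial length [12, 13]. The proofs use the fact that observing one output on a transition excludes all other outputs.

This fails for f-NDMMs. A competitor may merge two states that answer differently, keep both answers, and choose between them later. We give checking sequences for arbitrarily large reduced deterministic machines that are all accepted by one total f-NDMM with five states.

**Method.** If a competitor merges two states, it also reads some word that the target does not read. A competitor that often survives a random example therefore has many runs on a typical input. But a functional machine with $N$ states has at most $N$ runs from a given state on a given input. A second-moment inequality turns this conflict into an exponentially small survival probability.

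**Contributions.** We prove the following results.

- Every reduced, strongly connected, total f-NDMM has an example of polynomial length that forces its graph (Section 5.2).
- A strongly connected total f-NDMM that is not reduced has no such example. One example of polynomial length forces its reduction instead (Section 5.3).
- The reduction of a complete component of any f-NDMM can be forced against competitors with $\Delta$ more states than that reduction. The length is $|\Sigma|^\Delta$ times a polynomial, and this exponential factor is necessary (Section 6.1).
- For strongly connected partial targets, ruling out all competitors of a given size can be possible and yet require exponential length (Section 6.2).

The proofs of the theorems in Section 6 are in the Appendix.

## 2 Notation

We fix an input alphabet $\Sigma$ and an output alphabet $\Gamma$, and write $k=|\Sigma|$, $g=|\Gamma|$ and $\Lambda=\Sigma\times\Gamma$. The *input* $\mathrm{in}(x)$ of a word $x\in\Lambda^*$ is its projection to $\Sigma^*$. In asymptotic bounds, $\log n$ means $\log(n+1)$.

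A *graph* $G$ is a finite set $Q$ of states with a partial transition function $Q\times\Lambda\to Q$. Its number of states is $|G|$. We write $p\cdot x$ for the state reached from $p$ by the word $x$. If there is none, we write $p\cdot x=\bot$, and we set $\bot\cdot x=\bot$. The state $p$ *reads* $x$ if $p\cdot x\neq\bot$. A *component* is a strongly connected component together with the transitions inside it. Isomorphisms of graphs preserve labels.

A graph is *complete* if every word of $\Sigma^*$ is the input of a word read by some state. It is *unambiguous* if $p\cdot x=p\cdot y\ne\bot$ and $\mathrm{in}(x)=\mathrm{in}(y)$ imply $x=y$. We often use the following consequence.

> $(*)$ In an unambiguous graph with $N$ states, each state reads at most $N$ words with any given input.

Two states are *equivalent* if they read the same words. Merging equivalent states gives a graph $\overline G$, the *reduction* of $G$, in which each class reads the same words as its members. A graph is *reduced* if no two distinct states are equivalent.

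We use the Perron–Frobenius theorem in the following form [7, Chapter 4]. Let $M$ be an irreducible non-negative matrix. Its spectral radius is an eigenvalue with a positive eigenvector. If $0\le M'\le M$ and $M'\ne M$, then $M'$ has a strictly smaller spectral radius.

## 3 Forcing Examples for Functional Non-Deterministic Mealy Machines

An *f-NDMM* $A$ is a graph with an initial state $q_{init}$ and a set $F$ of final states, such that no two accepted words have the same input. The accepted words are the *examples* of $A$. The machine is *total* if every input word has an example. A *deterministic Mealy machine* is the special case where all states are final and have exactly one transition for each input letter.

We assume that every state lies on an accepting run. Other states can be deleted, and in particular we do not count a rejecting sink. The graph of an f-NDMM is then unambiguous, since two words violating unambiguity would extend to two examples with the same input.

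We call $A$ reduced or strongly connected when its graph is. Being reduced ignores $F$, so it is stronger than being a minimal automaton. For deterministic Mealy machines the two notions agree.

The synthesis problem of [5] is the following.

**Problem 1.** Given a finite set $E\subseteq\Lambda^*$, find a smallest total f-NDMM that accepts every word of $E$.

**Definition 1.** An example $w$ of $A$ is *forcing* if every f-NDMM with at most $|A|$ states that accepts $w$ has a graph isomorphic to that of $A$.

**Problem 2.** Which total f-NDMMs have a forcing example, and how long does it have to be?

The following machine $P$ explains why Definition 1 concerns the graph only. It outputs 1 at every $a$ that is followed by $bb$, and 0 elsewhere. Its initial state is $p_0$, and its final states are $p_0,p_1,p_2$.

| | $(a,0)$ | $(a,1)$ | $(b,0)$ |
|---|---|---|---|
| $p_0$ | $p_1$ | $p_3$ | $p_0$ |
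| $p_1$ | $p_1$ | $p_3$ | $p_2$ |
| $p_2$ | $p_1$ | $p_3$ | $\bot$ |
| $p_3$ | $\bot$ | $\bot$ | $p_4$ |
| $p_4$ | $\bot$ | $\bot$ | $p_0$ |

The machine $P$ is total, reduced and strongly connected. It remains a total f-NDMM with any final set made of $p_0$, one of $p_1,p_3$, and one of $p_2,p_4$. These four machines compute different functions, and each example of $P$ is accepted by at least two of them. So one example cannot always determine the final states. Corollary 1 below determines the initial and final states with a few more examples.

The machine $P$ also shows that the classical theory does not answer Problem 2, even for deterministic targets. A *checking sequence* is defined as in Definition 1, except that only deterministic Mealy machines compete.

**Proposition 1.** For every $n\ge2$, some reduced, strongly connected, deterministic Mealy machine with $n$ states has a checking sequence that is accepted by $P$.

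*Proof.* Take states $0,\dots,n-1$, with 0 initial. The letter $a$ adds one modulo $n$, and outputs 1 from state $n-1$ and 0 otherwise. The letter $b$ loops with output 0. Consider the example with input

$$(a^nbb)\,(a^nbb)\prod_{i=0}^{n-1}\bigl(a^i\,b\,a^{n-i}\,bb\bigr).$$

Its output is 1 exactly at the letters $a$ followed by $bb$, so $P$ accepts it.

Suppose that a deterministic Mealy machine with at most $n$ states accepts it. For $0\le i<n$, let $q_i$ be its state after $i$ letters. From $q_i$, repeating $a$ gives the first output 1 at step $n-i$. Thus $q_0,\dots,q_{n-1}$ are distinct and are all the states, and this delay identifies each of them.

The second block shows that the input $abb$ leads $q_{n-1}$ to $q_0$. Hence every block starts in $q_0$. The block $a^iba^{n-i}bb$ then shows that $b$ loops on $q_i$ with output 0. It follows that $a$ leads $q_{n-1}$ to $q_0$, and all transitions are determined. ∎

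### 3.1 Summary of the Length Bounds

The table gives the bounds for fixed alphabets.

| Target | Competitors | Length |
|---|---|---|
| Deterministic, reduced, strongly connected, $n$ states | Deterministic, at most $n$ states | $O(n^4\log n)$ [12, 13] |
| Total, reduced, strongly connected, $n$ states | f-NDMMs, at most $n$ states | $O(n^5\log n)$ (Theorem 1) |
| Total, strongly connected, not reduced, $n$ states | f-NDMMs, at most $n$ states | No forcing example (Theorem 2) |
| Reduction, with $r$ states, of a complete component of $A$ | f-NDMMs, at most $r+\Delta$ states | $k^\Delta\,\mathrm{poly}(\lvert A\rvert+\Delta)$ (Theorem 3) |

A forcing example of a deterministic machine is a checking sequence. Vasilevskii's worst-case lower bound $\Omega(n^3)$ [12] therefore applies to the second row as well as the first.

## 4 Preliminaries for the Upper Bounds

In this section and in Section 5.1, $G$ is a complete, reduced, strongly connected graph with state set $Q$ and $n$ states. We fix $\Delta\ge0$ and put $N=n+\Delta$.

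**Definition 2.** A graph $B$ *contains* $G$ if the reduction of some component of $B$ is isomorphic to $G$. A word $w$ *$N$-forces* $G$ if every unambiguous graph with at most $N$ states in which some state reads $w$ contains $G$.

A graph with at most $n$ states that contains $G$ is isomorphic to $G$. So an example that $n$-forces the graph of a machine is forcing. Also, if $w$ $N$-forces $G$, so does every word that has $w$ as a factor.

The first lemma says that an unambiguous graph which can follow $G$ contains it.

**Lemma 1.** Let $B$ be unambiguous, let $K$ be a non-empty set of states of $B$, and let $\varphi:K\to Q$. Suppose that for all $q\in K$ and $\sigma\in\Lambda$ with $\varphi(q)\cdot\sigma\ne\bot$, we have

$$q\cdot\sigma\in K\quad\text{and}\quad\varphi(q\cdot\sigma)=\varphi(q)\cdot\sigma.$$

Then $B$ contains $G$.

*Proof.* Replace $K$ by a minimal non-empty subset with the same property. Let $B'$ be the graph on $K$ that keeps the $\sigma$-transition from $q$ exactly when $\varphi(q)\cdot\sigma\neq\bot$. By minimality, $B'$ is strongly connected. In $B'$, the state $q$ reads the same words as $\varphi(q)$. The map $\varphi$ is onto because $G$ is strongly connected. Hence $B'$ is complete and its reduction is isomorphic to $G$.

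Let $D$ be the component of $B$ that includes $K$. It remains to show that $D=B'$. The graph $B'$ has at least $k^t$ paths of length $t$, while $D$ has at most $|D|^2k^t$ by $(*)$. Consider their adjacency matrices, counting parallel transitions, and pad that of $B'$ with zeros. The matrix of $B'$ has spectral radius at least $k$. The matrix of $D$ dominates it, is irreducible, and has spectral radius at most $k$. By Perron–Frobenius the matrices are equal, so $D=B'$. ∎

We next define a set of tests, following the W-method of Vasilevskii and Chow [12, 2]. Fix a state $h\in Q$, called the *hub*.

For $p,s\in Q$, choose a word $\alpha_{p,s}$ of length less than $n$ with $p\cdot\alpha_{p,s}=s$. Put

$$X_p^i=\{\alpha_{p,s}\,\gamma \mid s\in Q,\ |\gamma|\le i,\ s\cdot\gamma\ne\bot\}.$$

For $s\ne s'$, partition refinement on $Q\cup\{\bot\}$ gives a word of length less than $n$ that is read by exactly one of $s,s'$. Extend it to a word $v_{s,s'}=v_{s',s}$ of length at most $2n-2$ that leads this state to $h$. The other state still does not read it. Put $v_{s,s}=\alpha_{s,h}$. The *tests* from $p$ are

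$$T_{p,h}=\{x\,v_{p\cdot x,\,s}\mid x\in X_p^{\Delta+1},\ s\in Q\}.$$

Each test has length less than $3N$. It either leads $p$ to $h$ or is not read by $p$. If $\chi$ is the number of paths of length at most $\Delta+1$ in $G$, then

$$|T_{p,h}|\le n\chi. \tag{1}$$

**Lemma 2.** Let $B$ be an unambiguous graph with at most $N$ states that does not contain $G$. For every $p\in Q$ and every state $q$ of $B$, one of the following holds.

1. Some $y_0\in T_{p,h}$ satisfies $p\cdot y_0=h$ and $q\cdot y_0=\bot$.
2. Some $y_0,y_1\in T_{p,h}$ satisfy $p\cdot y_0=h$, $p\cdot y_1=\bot$ and $q\cdot y_0=q\cdot y_1\ne\bot$.

*Proof.* Suppose that neither holds. For $x\in X_p^{\Delta+1}$, the test $x\,v_{p\cdot x,p\cdot x}$ leads $p$ to $h$. Since case 1 fails, $q\cdot x\ne\bot$.

Let $x,x'\in X_p^{\Delta+1}$ satisfy $q\cdot x=q\cdot x'$, and suppose that $s=p\cdot x$ differs from $s'=p\cdot x'$. By symmetry, assume that $v=v_{s,s'}$ leads $s$ to $h$. The tests $y_0=xv$ and $y_1=x'v$ satisfy $p\cdot y_0=h$, $p\cdot y_1=\bot$ and $q\cdot y_0=q\cdot y_1$. This gives case 1 or case 2, a contradiction.

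Put $K_i=\{q\cdot x\mid x\in X_p^i\}$. We have shown that $\varphi(q\cdot x)=p\cdot x$ defines a map on $K_{\Delta+1}$. Since $\varphi(K_0)=Q$, we have $|K_0|\ge n$. The chain $K_0\subseteq\dots\subseteq K_{\Delta+1}$ lies in a set of at most $n+\Delta$ states, so $K_i=K_{i+1}$ for some $i\le\Delta$.

If $x\in X_p^i$ and $p\cdot x\sigma\neq\bot$, then $x\sigma\in X_p^{i+1}$. Hence $K_i$ and $\varphi$ satisfy the hypothesis of Lemma 1. So $B$ contains $G$, a contradiction. ∎

## 5 Forcing a Strongly Connected Total Machine with One Example

Case 1 of Lemma 2 is a failure that an example can expose. Case 2 is not directly visible, because the target never reads $y_1$ from $p$. We now show that both cases reduce the competitor's chance of survival.

### 5.1 The Survival Probability of a Wrong Machine

Let $U\subseteq\Sigma^*$ be a finite set that includes the inputs of all tests in $T_{p,h}$, for all $p\in Q$. Put

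$$m=|U|,\qquad Y=\{y\in\Lambda^*\mid \mathrm{in}(y)\in U\},\qquad \lambda=1+\frac1{2m}.$$

Given $\beta_0:Q\to[0,1]$, define

$$\beta_{t+1}(p)=\frac1m\sum_{y\in Y}\beta_t(p\cdot y),\qquad \beta_t(\bot)=0.$$

We call $\beta_0$ *balanced* if $\beta_t(p)\le1$ and $\beta_t(h)=1$ for all $p$ and $t$.

A tuple $\mathbf y\in Y^t$ acts on states through the concatenation of its entries. If $\beta_0$ is balanced, the weights $m^{-t}\beta_0(h\cdot\mathbf y)$ sum to $\beta_t(h)=1$. Let $W_t$ be the concatenation of a tuple drawn with these probabilities. The state $h$ always reads $W_t$.

**Lemma 3.** Suppose that $\beta_0$ is balanced. Let $B$ be an unambiguous graph with at most $N$ states that does not contain $G$. Then every state $q$ of $B$ satisfies

$$\Pr[q\text{ reads }W_t]\le\sqrt N\,\lambda^{-t/2}.$$

*Proof.* For $p\in Q$ and a state $q$ of $B$, define

$$Z_t(q)=m^{-t}\,\bigl|\{\mathbf y\in Y^t\mid q\cdot\mathbf y\ne\bot\}\bigr|,
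\qquad
S_t(p,q)=m^{-t}\sum_{\substack{\mathbf y\in Y^t\\ q\cdot\mathbf y\ne\bot}}\beta_0(p\cdot\mathbf y).$$

Both are zero when an argument is $\bot$. Splitting off the first entry gives

$$mZ_{t+1}(q)=\sum_{y\in Y}Z_t(q\cdot y),\qquad mS_{t+1}(p,q)=\sum_{y\in Y}S_t(p\cdot y,\,q\cdot y).$$

Once the inputs of its entries are fixed, a tuple is determined by its concatenation. There are $m^t$ choices for these inputs, so $(*)$ gives $Z_t(q)\le N$.

We have $0\le S_t(p,q)\le\beta_t(p)$. Write $S_t(p,q)=\beta_t(p)\rho_t(p,q)$ with $\rho_t(p,q)\in[0,1]$, taking $\rho_t(p,q)=0$ when $\beta_t(p)=0$. We prove by induction on $t$ that, for all $p$ and $q$,

$$Z_t(q)\ \ge\ \lambda^t\,\beta_t(p)\,\rho_t(p,q)^2. \tag{2}$$

If $p$ or $q$ is $\bot$, the right side is zero. Otherwise the case $t=0$ holds because $Z_0(q)=1$.

For the inductive step, fix states $p$ and $q$, and abbreviate

$$\omega=\beta_{t+1}(p),\quad \rho=\rho_{t+1}(p,q),\quad \omega_y=\beta_t(p\cdot y),\quad \rho_y=\rho_t(p\cdot y,q\cdot y).$$

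The recurrences give $\sum_y\omega_y=m\omega$ and $\sum_y\omega_y\rho_y=m\omega\rho$. Therefore

$$\sum_y\omega_y\rho_y^2=m\omega\rho^2+\sum_y\omega_y(\rho_y-\rho)^2. \tag{3}$$

By induction, $Z_t(q\cdot y)\ge\lambda^t\omega_y\rho_y^2$ for every $y\in Y$. Apply Lemma 2 to $p$ and $q$. In both of its cases, $\omega_{y_0}=\beta_t(h)=1$.

*Case 1.* Here $\rho_{y_0}=0$. Keeping only the term $y_0$ in the last sum of (3), we get

$$mZ_{t+1}(q)\ge\lambda^t\,(m\omega\rho^2+\rho^2).$$

*Case 2.* Here $\omega_{y_1}=0$, so $y_1$ contributes nothing to (3). It does contribute to $Z_{t+1}(q)$, because

$$Z_t(q\cdot y_1)=Z_t(q\cdot y_0)\ge\lambda^t\rho_{y_0}^2.$$

Use this bound for $y_1$ and the inductive bound for every other $y$. With (3), this gives

$$mZ_{t+1}(q)\ge\lambda^t\bigl(m\omega\rho^2+(\rho_{y_0}-\rho)^2+\rho_{y_0}^2\bigr)\ge\lambda^t\bigl(m\omega\rho^2+\tfrac12\rho^2\bigr).$$

Since $\omega\le1$, both cases give $Z_{t+1}(q)\ge\lambda^t\omega\rho^2\,(1+\frac1{2m})$. This proves (2).

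Finally, take $p=h$. Then $\beta_t(h)=1$ and $\rho_t(h,q)=\Pr[q\text{ reads }W_t]$. The lemma follows from (2) and $Z_t(q)\le N$. ∎

As in [13], a union bound now removes all wrong machines at once.

**Lemma 4.** Suppose that $\beta_0$ is balanced, and let $t=\lceil18\,mkgN\ln(N+1)\rceil$. Then $W_t$ $N$-forces $G$ with probability at least $1-2^{-N}$.

*Proof.* Adding isolated states to a graph changes neither its unambiguity nor whether it contains $G$. So it suffices to consider graphs on $\{1,\dots,N\}$ and words read by state 1. There are $(N+1)^{kgN}$ such graphs.

We have $\ln\lambda\ge1/(2m+1)\ge1/(3m)$, so $\lambda^{-t/2}\le(N+1)^{-3kgN}$. By Lemma 3, the failure probability is at most $\sqrt N\,(N+1)^{-2kgN}\le2^{-N}$. ∎

### 5.2 Reduced Machines

Functionality and totality are exactly the two conditions needed for balance.

**Theorem 1.** Let $A$ be a reduced, strongly connected, total f-NDMM with $n$ states. Then $A$ has an example of length $O(k^2g^2n^5\log n)$ that $n$-forces its graph, and is therefore forcing. A randomized algorithm running in expected polynomial time outputs such an example with probability at least $1-2^{-n}$.

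*Proof.* The graph $G$ of $A$ is complete because $A$ is total. Take $\Delta=0$ and $h=q_{init}$, and let $U$ be the set of inputs of the tests in $\bigcup_pT_{p,h}$. We have $\chi\le n+kgn$, so (1) gives $m\le2kgn^3$.

Let $\beta_0$ be the indicator function of $F$. Draw $u_1,\dots,u_t$ independently and uniformly from $U$. Then $\beta_t(p)$ is the expected number of words with input $u_1\cdots u_t$ that lead $p$ into $F$. Since $p$ is reachable and $A$ is functional, there is always at most one such word. Since $A$ is total, there is exactly one when $p=q_{init}$. Thus $\beta_0$ is balanced, and $W_t$ is distributed as the example of $A$ with input $u_1\cdots u_t$.

Apply Lemma 4. The length of $W_t$ is at most $3nt=O(k^2g^2n^5\log n)$. The algorithm computes $U$ by graph search, draws the input, and finds its accepting run by dynamic programming. ∎

**Corollary 1.** Let $A$ be as in Theorem 1. A forcing example and at most $2n-1$ further examples of length $O(n^2)$ make $A$ the unique solution of Problem 1, up to isomorphism.

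*Proof.* We first show that for each state $q\ne q_{init}$, some word is read by $q_{init}$ but not by $q$. Suppose otherwise. As $A$ is reduced, $q$ then reads a word $y$ that $q_{init}$ does not read. Extend $y$ so that $q\cdot y=q$.

For $0\le i\le n$, let $x_i$ be the example with input $\mathrm{in}(y)^{n-i}$. The state $q$ reads all the words $y^ix_i$, and they have the same input. They are distinct, since no $x_i$ starts with $y$. This contradicts $(*)$.

A search on pairs of states gives, for each $q\neq q_{init}$, a word of length at most $n^2$ read by $q_{init}$ but not by $q$. Extend each of these words to an example. Add one shortest example ending in each final state.

A consistent f-NDMM with at most $n$ states has the graph of $A$. By the first group of examples, its initial state is $q_{init}$. By the second, its final set includes $F$. Since $A$ is total, any further final state would give some input two outputs. ∎

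### 5.3 Machines That Are Not Reduced

Equivalent states may differ in being final, so we cannot simply merge them. We first replace the final set by one that respects equivalence.

**Theorem 2.** Let $A$ be a strongly connected total f-NDMM with $n$ states and graph $G$, and let $r=|\overline G|$.

1. Each example of $A$ is accepted by a total f-NDMM with graph $\overline G$.
2. There is an example $w$ of $A$, of length $O(k^2g^2r^5\log r+n)$, such that every solution of Problem 1 for $\{w\}$ has graph $\overline G$.

In particular, $A$ has a forcing example if and only if it is reduced.

*Proof.* (1) For an input $u$, let $R(u)$ be the set of states reached from $q_{init}$ by words with input $u$. By unambiguity, each of these states is reached by exactly one such word. For an input $z$, let $D(z)$ be the set of states that read a word with input $z$.

The set $D(z)$ is a union of equivalence classes, and $D(zz')\subseteq D(z)$. By totality, $R(u)\cap D(z)$ is never empty.

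Choose $z$ with $|D(z)|$ minimal, so that $D(zz')=D(z)$ for all $z'$. We claim that

$$|R(u)\cap D(z)|=1\quad\text{for every }u. \tag{4}$$

Choose $u^*$ with $\mu=|R(u^*)|$ maximal. Suppose that $p\ne p'$ both lie in $R(u)\cap D(z)$. By strong connectivity, there is an input $z_1$ such that some word with input $zz_1$ leads $p$ to $q_{init}$. Hence $p$ reads at least $\mu$ words with input $zz_1u^*$. The state $p'$ reads at least one, since $D(zz_1u^*)=D(z)$. So $q_{init}$ reads at least $\mu+1$ words with input $uzz_1u^*$. This contradicts the choice of $u^*$ and proves (4).

Now let the given example end in the state $f$. Let $z_0$ be the input of a word leading $f$ to $q_{init}$, and put $F'=D(z_0z)$. Since $q_{init}\in D(z)$, we have $f\in F'$.

Two distinct states in $R(u)\cap F'$ would give two distinct words with input $uz_0$ leading $q_{init}$ into $D(z)$. By unambiguity these words end in different states, contrary to (4). Thus, for every input, exactly one word leads $q_{init}$ into $F'$.

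As $F'$ is a union of classes, the same words are accepted by $\overline G$ with the class of $q_{init}$ as initial state and the classes in $F'$ as final states. This is the required machine.

(2) Apply Theorem 1 to a machine obtained in part (1). The resulting word $r$-forces $\overline G$ and is read by $q_{init}$ in $A$. Appending fewer than $n$ letters makes it an example $w$ of $A$. By part (1), a solution for $\{w\}$ has at most $r$ states, so its graph is $\overline G$.

The last assertion follows from part (1) and Theorem 1. ∎

## 6 Bounds for Other Variants

### 6.1 Components and Extra States

Some natural total machines are not strongly connected. Consider binary addition with the most significant digit first, discarding overflow. It uses two states that record the carry expected from the remaining digits, and an initial state that is never visited again. The two carry states form a complete component. Such a component can be forced even though the competitor has a state to spare (see Appendix A for the proof).

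**Theorem 3.** Let $k\ge2$. Let $C$ be a complete component of an f-NDMM $A$, and let $N=|\overline C|+\Delta$ with $\Delta\ge0$. Then $A$ has an example of length

$$O\bigl(g\,k^{\Delta+2}N^7\log N+|A|\bigr)$$

that $N$-forces $\overline C$. Every total f-NDMM has a complete component.

The base of the exponential is $k$, although the machines are automata over $kg$ letters. For $k=1$, the same proof applies with an extra factor $\Delta+2$.

**Remark 1.** The factor $k^\Delta$ is necessary when $g\ge2$, by the classical combination-lock argument [9, 12]. Let $A$ have one state and always output 0. For each $z\in\Sigma^{\Delta+1}$, the pattern-matching machine for $z$ has $\Delta+1$ states and outputs 1 exactly at the end of each occurrence of $z$. None of its states reads the input $z$ with output $0^{\Delta+1}$, so it does not contain the graph of $A$. Hence the input of an example that $(\Delta+1)$-forces this graph has every such $z$ as a factor. Its length is at least $k^{\Delta+1}$.

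### 6.2 Partial Targets

For a machine $A$, consider the size of a solution of Problem 1 for $\{w\}$, as $w$ ranges over the examples of $A$. If $A$ is strongly connected and total, Theorem 2 says that an example of polynomial length attains the maximum. This fails without totality (see Appendix B for the proof).

**Theorem 4.** For every $j\ge1$, there is a strongly connected partial f-NDMM $A_j$ with $6j+4$ states, five input letters and two output letters, with the following properties.

1. Every set of examples of $A_j$ of total length less than $2^j$ is accepted by a total f-NDMM with $3j+3$ states.
2. Some single example of $A_j$ is accepted by no f-NDMM with at most $3j+3$ states.

## 7 Related Work

The model, Problem 1 and the forced loop come from Hamza and Kunčak [5]. They prove that the decision version of Problem 1 is NP-complete even for one example. Dumitru, Yoshinaka and Shinohara [3] prove this for deterministic Mealy machines over binary alphabets. These results concern the cost of finding a solution. Ours concern what an example determines, and give no faster synthesis algorithm.

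Checking experiments go back to Moore [9]. The closest results to ours are those of Vasilevskii [12] and of Yannakakis and Lee [13]. For reduced, strongly connected, deterministic machines, the former proved that checking sequences of polynomial length exist. The latter gave a randomized polynomial-time construction and also treated extra states. We borrow from [13] the plan of concatenating random tests and taking a union bound. The access words, separating words and chain argument of Lemma 2 come from the W-method [12, 2].

The new step is Lemma 3, which replaces determinism on inputs by a bound on the number of runs. For fixed alphabets, our length bound exceeds that of [13] by a factor $n$, and it covers larger classes of both targets and competitors.

Petrenko, Simão and Yevtushenko [11] construct checking sequences for non-deterministic reactive machines, which may answer the same input in several ways. In our setting only the one accepted output is seen. Kocsis, Koenders, Moerman and Rot [6] extend the W-method to non-deterministic and weighted automata. Their test suites consist of many words, each run from the start.

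Characteristic samples in grammatical inference [4] also use many words, as does the inference of functional transducers in [8]. Papazov and Flammarion [10] show that polynomial characteristic samples need not exist for transducers observed on restricted sets of inputs. Theorem 4 is in the same spirit. It concerns the size of the smallest consistent machine, and its input domain is given by the target itself.

In symbolic dynamics, the reduction of a strongly connected graph is known as the Fischer cover, and unambiguity as the absence of diamonds [7]. The growth-rate comparison in Lemma 1 is standard there. The extremal choice of words in Theorem 2 follows a familiar technique for unambiguous automata [1].

## 8 Conclusions

The forced loop of [5] is an instance of a general fact. Among strongly connected total f-NDMMs, exactly the reduced ones have their graph determined by one example, and polynomial length suffices. The input is a random concatenation of short words computed from the target. Functionality limits the number of runs of each competitor, and totality lets the target answer every such input.

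Two questions remain open. For fixed alphabets, the worst-case length in Theorem 1 lies between $\Omega(n^3)$ and $O(n^5\log n)$, and we do not know the right exponent. For total machines that are not strongly connected, Theorem 3 forces the reduction of any one complete component, but we have not characterized when one example forces the whole graph.

## A Proof of the Bound for Components and Extra States

*Proof of Theorem 3.* Put $G=\overline C$ and $n=|G|$. This graph is complete, reduced and strongly connected.

It is also unambiguous. Otherwise, by strong connectivity, two distinct words $x,y$ with the same input would label loops at one state of $G$. A state of $C$ in that class would read all $2^i$ words of $\{x,y\}^i$. For large $i$, this contradicts $(*)$.

By $(*)$, we now have $\chi\le n^2\sum_{i=0}^{\Delta+1}k^i\le2n^2k^{\Delta+1}$. We do not yet know which hub to use, so let $U$ consist of the inputs of the tests in $T_{p,h}$ for all pairs $p,h$. By (1), $m\le2n^5k^{\Delta+1}$.

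Define the matrix

$$M(p,s)=\frac1m\,\bigl|\{y\in Y\mid p\cdot y=s\}\bigr|.$$

It is positive, because some test in $T_{p,s}$ leads $p$ to $s$. The sum of the entries of $M^t$ is the expected number of paths of $G$ whose input is a concatenation of $t$ independent uniform words of $U$. This sum is at least 1 by completeness, and at most $n^2$ by $(*)$. Hence $M$ has spectral radius 1.

Let $\beta_0$ be a positive vector with $M\beta_0=\beta_0$, scaled so that its largest entry is 1. Take as hub a state $h$ with $\beta_0(h)=1$. Then $\beta_t=\beta_0$ for all $t$, so $\beta_0$ is balanced.

By Lemma 4, some word read by $h$ $N$-forces $G$ and has length

$$O(mkgN^2\log N)=O(gk^{\Delta+2}N^7\log N).$$

This word is read by a state of $C$. Adding fewer than $|A|$ letters at each end makes it an example of $A$.

Finally, suppose that $A$ is total and has no complete component. For each component, choose an input that no path inside it carries, and let $z$ be the concatenation of these inputs. The accepting run on $z^{|A|}$ changes component at most $|A|-1$ times. So it reads one copy of $z$ inside a single component, a contradiction. ∎

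## B Proof of the Lower Bound for Partial Targets

*Proof of Theorem 4.* Let $\Sigma=\{a,b_0,b_1,c,d\}$ and $\Gamma=\{0,1\}$. In transition labels, an input letter written alone has output 0.

We first define a deterministic Mealy machine $H$ over $\Sigma\setminus\{c\}$. Its $r=3j+3$ states are

$$o,\ p_1,\dots,p_{j+1},\ q_1^0,q_1^1,\dots,q_j^0,q_j^1,\ s,$$

with $o$ initial. Its transitions are as follows.

- The letter $a$ cycles through the states in the order listed. The transition from $s$ to $o$ outputs 1, and all other transitions of $H$ output 0.
- For $x\in\{0,1\}$, the letter $b_x$ leads $q_i^x$ to $p_{i+1}$, and every other state to $s$.
- The letter $d$ leads $q_i^0$ and $q_i^1$ to $p_i$, fixes $p_{j+1}$, and leads every other state to $s$.

The $a$-cycle makes $H$ strongly connected and reduced.

To obtain $A_j$, add states $e_1,\dots,e_j$ and $f_0,\dots,f_{2j}$, and the following transitions, where $1\le i\le j$:

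$$p_i\xrightarrow{c}e_i\xrightarrow{d}p_i,\qquad
o\xrightarrow{c}f_0\xrightarrow{a}p_2,\qquad
f_{2i-2}\xrightarrow{c}f_{2i-1}\xrightarrow{b_0,\,b_1}f_{2i},\qquad
f_{2j}\xrightarrow{d}s.$$

All states are final. The machine $A_j$ has $6j+4$ states and is strongly connected. It is functional because each state has at most one transition per input letter.

Call a path that leaves $H$ and stops at its first return an *excursion*. The excursions are:

- $cd$, from $p_i$ to $p_i$, for $1\le i\le j$;
- $ca$, from $o$ to $p_2$;
- $w_z=c\,(cb_{z_1})\cdots(cb_{z_j})\,d$, from $o$ to $s$, for $z\in\{0,1\}^j$.

(1) For $z\in\{0,1\}^j$, extend $H$ to a deterministic Mealy machine $B_z$ over $\Sigma$. The letter $c$ outputs 0. It leads $o$ to $p_1$, each $p_i$ with $i\le j$ to $q_i^{z_i}$, and every other state to $s$.

The machine $B_z$ follows the excursions $cd$ and $ca$ with the same endpoints as $A_j$. On $w_x$ with $x\ne z$, it moves to $s$ at the first index where $x_i\ne z_i$, and stays there. So it follows every excursion except $w_z$ with the correct endpoints. It also reads every proper prefix of an excursion, since the letters $b_0,b_1,c,d$ always output 0.

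Hence $B_z$ accepts every example of $A_j$ that does not have $w_z$ as a factor. The $2^j$ words $w_z$ have the same length, so a set of examples of total length less than $2^j$ avoids one of them.

(2) By Theorem 1, some example of $H$ $r$-forces its graph over the input alphabet $\Sigma\setminus\{c\}$. Start with this example, and append letters $a$ up to and including the next output 1. The run is now in $o$.

For each excursion of $A_j$, append the following three parts in turn:

- the shortest $a$-path from $o$ to the start of the excursion;
- the excursion itself;
- letters $a$ up to and including the next output 1.

The result is an example $w$ of $A_j$.

Suppose that an f-NDMM $B$ with at most $r$ states accepts $w$. Deleting its transitions with input $c$ leaves an unambiguous graph that reads the forcing prefix. This graph is therefore that of $H$, and we identify their states.

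After each letter $(a,1)$, the machine $B$ is in $o$. Moreover, a state is identified by the number of letters $a$ up to the next output 1. Hence $B$ follows every excursion with the same endpoints as $A_j$.

In $B$, the equality $o\cdot ca=p_2$ gives $o\cdot c=p_1$. The equality $p_i\cdot cd=p_i$ gives $p_i\cdot c=q_i^{z_i}$ for some $z_i\in\{0,1\}$. For $z=z_1\cdots z_j$, it follows that $o\cdot w_z=p_{j+1}$ in $B$. But the excursion $w_z$ ends in $s$, a contradiction. ∎
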